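# Proportionally Fair Cache Allocation from One Product Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache shared by $N$ tenants can be allocated fairly by drawing its contents at random. Kunjir, Fain, Munagala and Babu proved that the proportionally fair (PF) lottery lies in the core. They also proved that its objective can be approximated within an additive $\epsilon$ using $O(N^4\log^2N/\epsilon^2)$ calls to an exact welfare maximization oracle.

We derive both statements from one elementary inequality about products. The model is unchanged: there are finitely many configurations, utilities are nonnegative, and every tenant values some configuration. The algorithm is a single Frank–Wolfe loop with a fixed step, and for $0<\epsilon\le1$ it makes $O(N^3\log N/\epsilon^2)$ calls. Its analysis uses no duality, regret bound, curvature estimate or self-concordance.

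## 1 Introduction

A cached view serves all tenants who read it, so cache space behaves as a public good. The ROBUS platform of Kunjir et al. [8] allocates it through a lottery over cache configurations, chosen to maximize the product of the tenants' expected utilities. Their main result has two parts:

- No coalition of tenants can improve on this lottery using its own share of the probability [8, Theorem 2].
- The lottery can be approximated in polynomial time with a welfare oracle, although there may be exponentially many configurations [8, Theorem 4].

Nearly all the work lies in the second part. The proof in [8] nests a parametric search inside a multiplicative weights procedure, and that inside a binary search. The simplest alternative we know in the literature is to specialize the Frank–Wolfe analysis of Zhao and Freund [14], which uses self-concordance to cope with the unbounded curvature of the logarithm.

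**An example.** Suppose two tenants value only configuration $S$, and a third values only $S'$. Score a configuration by adding up, over the tenants, the utility it gives divided by the tenant's current expected utility.

Under the lottery $(\frac12,\frac12)$, the score of $S$ is $4$, which exceeds the number of tenants. Shifting probability toward $S$ raises the product of the utilities. At $(\frac23,\frac13)$ both scores equal $3$, and the product is maximal. Our proof rests on a quantitative form of this observation.

> *If an alternative scores at least $N+\epsilon$, where $0<\epsilon\le N$, then mixing in a fixed small amount of it multiplies the product of utilities by at least $1+\epsilon^2/(8N^2)$.*

We prove this for the product itself, before taking logarithms. Once the common cost of mixing is factored out, all higher-order terms are nonnegative and can be discarded. No curvature has to be bounded.

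### Our Contributions

- In Section 2, we prove the inequality and deduce the core property, including its weighted form. The folklore proof of this part is already a few lines long. Ours avoids derivatives, but is not shorter.
- In Section 3, we deduce the approximation theorem from the same inequality, with a smaller bound than that of [8]. This is the main simplification. Restarting the loop also recovers the $O(N^2/\epsilon)$ bound that follows from [14].

The update rule and the $O(N^2/\epsilon)$ rate are known, and our contribution is the short analysis. Section 4 gives credit and compares the proofs. No cited result is used in any proof below.

## 2 Fairness Properties for a Single Batch

### 2.1 Randomization and the Core

**Notation.** There are $N$ tenants and a finite set of configurations. Tenant $i$ has utility $U_i(S)\ge0$ for configuration $S$. We assume $U_i^*=\max_SU_i(S)>0$, as is needed for the scaled utilities and the PF objective of [8] to be defined.

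An *allocation* is a vector $\mathbf x=(x_S)\ge0$ with $\|\mathbf x\|=\sum_Sx_S\le1$. We identify $S$ with the allocation that puts probability $1$ on it. Write

$$U_i(\mathbf x)=\sum_Sx_SU_i(S),\qquad V_i(\mathbf x)=\frac{U_i(\mathbf x)}{U_i^*}\in[0,1],\qquad P(\mathbf x)=\prod_{i=1}^NV_i(\mathbf x).$$

**Definition 1.** A nonempty set $T$ of tenants *prefers* $\mathbf y$ to $\mathbf x$ if $U_i(\mathbf y)\ge U_i(\mathbf x)$ for all $i\in T$, with at least one inequality strict. An allocation $\mathbf x$ is in the **core** if no $T$ prefers to it an allocation of norm $|T|/N$.

### 2.2 Proportional Fairness

**Definition 2.** An allocation is **proportionally fair** (PF) if it maximizes $\sum_i\ln U_i(\mathbf x)$, or equivalently $P(\mathbf x)$.

Let $\mathbf x^0$ be the lottery that picks a tenant uniformly at random and caches a favorite configuration of that tenant. Then $V_i(\mathbf x^0)\ge1/N$ for every $i$. A PF allocation $\mathbf x^*$ exists by compactness, and

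$$N^{-N}\le P(\mathbf x^0)\le P(\mathbf x^*)\le1. \tag{1}$$

When $P(\mathbf x)>0$, define the *score* of $\mathbf y$ at $\mathbf x$ by

$$R(\mathbf x,\mathbf y)=\sum_{i=1}^N\frac{V_i(\mathbf y)}{V_i(\mathbf x)}.$$

The score is linear in $\mathbf y$.

**Lemma 1.** *Let $0<\epsilon\le N$ and $\eta=\epsilon/(4N^2)$. If allocations $\mathbf x,\mathbf y$ satisfy $P(\mathbf x)>0$ and $R(\mathbf x,\mathbf y)\ge N+\epsilon$, then the allocation $\mathbf z=(1-\eta)\mathbf x+\eta\mathbf y$ satisfies*

$$P(\mathbf z)\ge\Big(1+\frac{\epsilon^2}{8N^2}\Big)P(\mathbf x).$$

*Proof.* Put $r_i=V_i(\mathbf y)/V_i(\mathbf x)\ge0$. Mixing multiplies the utility of tenant $i$ by $1-\eta+\eta r_i\ge(1-\eta)(1+\eta r_i)$. Hence

$$\frac{P(\mathbf z)}{P(\mathbf x)}\ \ge\ (1-\eta)^N\prod_i(1+\eta r_i)\ \ge\ (1-N\eta)\big(1+(N+\epsilon)\eta\big)\ \ge\ 1+\epsilon\eta-2N^2\eta^2\ =\ 1+\frac{\epsilon^2}{8N^2}.$$

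The second step uses Bernoulli's inequality $(1-\eta)^N\ge1-N\eta>0$, and keeps only the constant and linear terms of the product. The third uses $\epsilon\le N$. ∎

**Theorem 1.** *In the model of Section 2.1, every PF allocation is in the core.*

*Proof.* Suppose $T$ prefers $\mathbf y$ to a PF allocation $\mathbf x^*$, where $\|\mathbf y\|=|T|/N$. The members of $T$ alone contribute more than $|T|$ to $R(\mathbf x^*,\mathbf y)$. So the allocation $\mathbf y/\|\mathbf y\|$ has score greater than $N$. Lemma 1, with a small enough $\epsilon$, gives an allocation whose product exceeds $P(\mathbf x^*)$, a contradiction. ∎

### 2.3 Discussion

The same argument covers the weighted core of [8, Section 3.4]. There, tenant $i$ has weight $\lambda_i>0$, and a coalition $T$ controls probability $\sum_{i\in T}\lambda_i/\Lambda$, where $\Lambda=\sum_i\lambda_i$.

Scale the weights so that each is at least $1$, and take $P=\prod_iV_i^{\lambda_i}$ and $R=\sum_i\lambda_ir_i$. Bernoulli's inequality gives

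$$(1-\eta)^\Lambda\ge1-\Lambda\eta,\qquad(1+\eta r_i)^{\lambda_i}\ge1+\eta\lambda_ir_i.$$

Thus Lemma 1 holds with $\Lambda$ in place of $N$. The proof of Theorem 1 then applies with $\sum_{i\in T}\lambda_i$ in place of $|T|$.

## 3 Approximately Computing PF Allocations

As in [8], the configurations are reached through the following oracle, and the utilities of a given configuration can be evaluated in polynomial time.

**Definition 3.** For $\mathbf w\ge0$, the oracle $\mathrm{Welfare}(\mathbf w)$ returns a configuration $S$ that exactly maximizes $\sum_iw_iV_i(S)$.

Calling it on the $N$ coordinate vectors yields the numbers $U_i^*$ and the allocation $\mathbf x^0$. Calling it with $w_i=1/V_i(\mathbf x)$ yields a configuration of highest score at $\mathbf x$.

### 3.1 The Approximation Theorem

**Theorem 2.** *In the model of Section 2.1, let $0<\epsilon\le N$. Algorithm 1 returns an allocation $\mathbf x$ of norm $1$ with*

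$$\sum_i\ln U_i(\mathbf x)\ \ge\ \sum_i\ln U_i(\mathbf x^*)-\epsilon.$$

*It makes at most $N+1+9N^3\ln N/\epsilon^2$ calls to* Welfare *and takes polynomial additional time.*

> **Algorithm 1**
>
> 1. Set $\mathbf x\leftarrow\mathbf x^0$.
> 2. Let $S\leftarrow\mathrm{Welfare}\big(1/V_1(\mathbf x),\dots,1/V_N(\mathbf x)\big)$.
> 3. If $R(\mathbf x,S)\le N+\epsilon$, return $\mathbf x$.
> 4. Set $\mathbf x\leftarrow(1-\eta)\mathbf x+\eta S$, where $\eta=\epsilon/(4N^2)$, and go to step 2.

*Proof.* Each update keeps $\|\mathbf x\|=1$ and every $V_i(\mathbf x)$ positive.

**Number of calls.** By Lemma 1, each update multiplies $P$ by at least $1+a$, where $a=\epsilon^2/(8N^2)\le1/8$. It therefore raises $\ln P$ by at least

$$\ln(1+a)\ge\frac a{1+a}\ge\frac{\epsilon^2}{9N^2}. \tag{2}$$

By (1), the total rise is at most $N\ln N$, so there are at most $9N^3\ln N/\epsilon^2$ updates. Initialization and the final test account for $N+1$ more calls.

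**Accuracy.** At termination, every configuration has score at most $N+\epsilon$. By linearity,

$$R(\mathbf x,\mathbf y)\le(N+\epsilon)\|\mathbf y\|\quad\text{for every allocation }\mathbf y. \tag{3}$$

Taking $\mathbf y=\mathbf x^*$ and using $\ln r\le r-1$ gives

$$\sum_i\ln\frac{U_i(\mathbf x^*)}{U_i(\mathbf x)}\le R(\mathbf x,\mathbf x^*)-N\le\epsilon.$$

**Running time.** After $t$ updates, $\mathbf x$ has at most $N+t$ nonzero entries, and only these are stored. The number of arithmetic operations is thus polynomial in $N$ and $1/\epsilon$. For rational input the bit lengths are polynomial too: if $\eta$ has denominator $q$, every entry after $t$ updates is a multiple of $1/(Nq^t)$. ∎

For $N\ge2$ the number of calls is $O(N^3\log N/\epsilon^2)$, a factor $N\log N$ below the bound of [8, Theorem 4]. This completes the proof of both parts of the main result.

### 3.2 Discussion

**The output is nearly in the core.** If $T$ prefers $\mathbf y$ to the output $\mathbf x$, then $R(\mathbf x,\mathbf y)>|T|$. By (3), this forces $\|\mathbf y\|>|T|/(N+\epsilon)$. So no coalition can improve on $\mathbf x$ when each tenant's endowment is lowered from $1/N$ to $1/(N+\epsilon)$.

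**Fewer calls by restarting.** The output for one tolerance is a good starting point for a smaller one.

**Corollary 1.** *For $0<\epsilon\le1$, the accuracy guarantee of Theorem 2 and inequality (3) can be achieved with $O(N^2/\epsilon)$ calls to* Welfare *and polynomial additional time.*

*Proof.* Let $\epsilon_k=N/2^k$, and let $K\ge0$ be the first index with $\epsilon_K\le\epsilon$. Then $2^K<2N/\epsilon$. Initialize once, and run steps 2–4 with tolerances $\epsilon_0,\dots,\epsilon_K$ in turn, each run starting from the previous output.

The first run makes at most $9N\ln N$ updates. For $k\ge1$, run $k$ starts with $\ln P$ within $\epsilon_{k-1}=2\epsilon_k$ of its maximum. By (2), it makes at most $18N^2/\epsilon_k=18N2^k$ updates. The total number of calls is therefore at most

$$N+(K+1)+9N\ln N+72N^2/\epsilon=O(N^2/\epsilon).$$

The last run gives (3), and hence the accuracy guarantee. All step sizes are multiples of $1/(4N2^K)$, so the running time argument applies with $q=4N2^K$. ∎

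## 4 Related Work

**Fairness theory.** The product objective goes back to Nash [10]. Kunjir et al. [8] prove the core property through the KKT conditions, and note that first-order optimality also suffices. Fain, Munagala and Shah [4, Section 2.2] record that folklore proof. Its last step, summing utility ratios over a coalition, is the one used in Theorem 1.

Their local search for indivisible goods also bounds its running time by a fixed gain in a bounded potential, as Theorem 2 does. Fain, Goel and Munagala [3] extend the core theorem beyond linear utilities. Pyne and Verma [11] obtain approximate core guarantees for broader classes by moving toward a blocking proposal and comparing gains with losses.

**Vertex-direction methods.** Algorithm 1 is the method of Frank and Wolfe [6] with a fixed step, and its stopping test is the usual Frank–Wolfe gap certificate. The same update appears in experimental design [5, 13] and in proportionally fair scheduling [12].

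Two earlier arguments are particularly close to ours. Khachiyan [7] analyzes the method for D-optimal design using an exact formula for rank-one updates of a determinant. The inequality $\prod_i(1+\eta r_i)\ge1+\eta\sum_ir_i$ plays the role of that formula here, and Corollary 1 follows his way of counting by halving the error.

Lindsay [9] studies the same sum of logarithms as a mixture likelihood and gives a convergent algorithm. As we recall it, he also bounds the optimality gap from above and below in terms of the highest score. Lemma 1 should be viewed as a cruder form of that lower bound, and we claim no priority for the estimate itself.

**Self-concordant analyses.** Zhao and Freund [14] treat all logarithmically homogeneous self-concordant barriers, a much larger class than ours. Their theorem, started at $\mathbf x^0$, gives $O(N^2/\epsilon)$ calls for PF when $\epsilon\le1$. Even when specialized to PF, their argument needs a second-order estimate for the logarithm, a bound on the local norm $\big(\sum_i(r_i-1)^2\big)^{1/2}$, and a step chosen from that norm. Lemma 1 removes all three.

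Carderera, Besançon and Pokutta [2] use a simpler step rule than [14]. Their analysis still relies on generalized self-concordance, together with a smoothness bound on a level set. Table 1 compares the three proofs that give explicit bounds in $N$.

| Proof | Source of progress | Other ingredients | Oracle calls |
|---|---|---|---|
| Kunjir et al. [8] | Multiplicative weights theorem [1] | Auxiliary variables, width bound, Lagrangian search, binary search | $O(N^4\log^2N/\epsilon^2)$ |
| Zhao and Freund [14] | Self-concordance inequality | Local norm bound, adaptive step, analysis of the gap recurrence | $O(N^2/\epsilon)$ |
| This paper | Expanding a product | Fixed step | $O(N^3\log N/\epsilon^2)$, or $O(N^2/\epsilon)$ with restarts |

*Table 1: Proofs of the approximation theorem, for $N\ge2$ and $0<\epsilon\le1$.*

## 5 Conclusion

An alternative whose score exceeds $N$ can be mixed in to raise the product of utilities by a definite factor. At the optimum no such alternative exists, which gives the core property. Elsewhere, an exact welfare oracle either finds one or certifies near-optimality, which gives the approximation theorem. The max-min fairness results and the experiments of [8] are separate, and we have not revisited them.
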